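\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\begin{document}

\begin{frontmatter}

\title{Reach thresholds for the accuracy and the topology of recursive simplex stars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how coarse a grid can be when recursive simplex stars (resistars) are used to approximate a hypersurface $M$ separating $[0,1]^d$. For a grid of step $\epsilon$, Deffuant obtained a Hausdorff error in $\mathcal{O}(d\epsilon^2)$ when the section of $M$ by each $i$-dimensional face of the cube has reach above $\sqrt2\,i\epsilon$. We lower this requirement to $\frac12\sqrt{i(1+4^{-q})}\,\epsilon$, where $q$ is the number of dichotomies per edge, and we give an explicit error bound. For closed hypersurfaces in the interior of the cube, the requirement and the bound are both optimal up to the terms in $q$. For these hypersurfaces we also find the threshold of topological correctness. The resistar built in Kuhn simplices is ambient isotopic to $M$ if the reach exceeds $\frac1\pi\sqrt d\,(\ln d+7)\epsilon$. For large $d$, it can have the wrong homotopy type at a reach of at least $\frac1\pi\sqrt d\,(\ln d-28)\epsilon$. For the resistar built in cubes, the threshold for the homotopy type is of order $d\epsilon$. The isotopy theorem extends to hypersurfaces that meet the boundary of the cube, under a quantitative transversality condition.
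\end{abstract}

\begin{keyword}
simplex star \sep Kuhn triangulation \sep reach \sep Hausdorff distance \sep isotopy
\end{keyword}

\end{frontmatter}

%=====================================================================
\section{Introduction.}
%=====================================================================

A hypersurface $M$ cuts $X=[0,1]^d$ in two, and an oracle tells on which side a given point lies. Deffuant's recursive simplex stars, or resistars \cite{Deffuant}, turn oracle answers along the edges of a grid of step $\epsilon$ into a polyhedral surface with a fast classification algorithm. They are built either in the cubes of the grid (c-resistars) or in its Kuhn simplices (K-resistars). We study two questions about them:
\begin{itemize}
\item How large can $\epsilon$ be, compared with the reach of $M$, if the resistar is to stay close to $M$, and what is the worst error?
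\item How large can it be if the resistar is to have the topology of $M$?
\end{itemize}
The grid has about $\epsilon^{-d}$ points, so any unnecessary factor in the condition on $\epsilon$ is raised to the power $d$ in the size of the grid.

Theorem 1 of \cite{Deffuant} gives a partial answer to the first question. It assumes that $M\cap F$ is a manifold of reach above $\sqrt2\,i\epsilon$ for every $i$-dimensional face $F$ of $X$, including $X$ itself, and that at least $\log_2(1/\epsilon)$ dichotomies are made per edge. It concludes that the Hausdorff error is $\mathcal{O}(d\epsilon^2)$. It does not compare the topology of the resistar with that of $M$.

In three dimensions, topological guarantees are known for several relatives of the marching cubes, for instance those of Plantinga and Vegter \cite{PV} and of Stelldinger, Latecki and Siqueira \cite{SLS}. Our concern is the dependence on $d$. In arbitrary dimension, the closest results that we know are the following:
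\begin{itemize}
\item The zero set of a function can be approximated by that of its piecewise linear interpolant \cite{AS}. Boissonnat and Wintraecken \cite{BW} proved that the two are isotopic, in any codimension, if the triangulation is fine and thick enough. For Coxeter--Freudenthal--Kuhn triangulations with simplices of diameter $D$ and functions of bounded complexity, the resulting condition is $1/D=\Omega(d^{5/2})$ \cite{BKW}. Here $D=\sqrt d\,\epsilon$, so this reads $1/\epsilon=\Omega(d^3)$.
\item Whitney's triangulation method, quantified in \cite{Whitney}, uses a barycentric construction close to that of resistars. It first perturbs the ambient triangulation according to $M$, so it does not apply to a fixed grid.
\end{itemize}

We leave the construction of \cite{Deffuant} unchanged. Call $M$ \emph{closed} if it is a compact $C^1$ hypersurface without boundary in the interior of $X$. We prove the following:
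\begin{itemize}
\item For both variants, the threshold $\sqrt2\,i\epsilon$ can be replaced by $\frac12\sqrt{i(1+4^{-q})}\,\epsilon$, with an explicit error bound (theorem \ref{th:accuracy}). For closed $M$ of reach $r$, the bound tends to $r-\sqrt{r^2-d\epsilon^2/4}$ as the number $q$ of dichotomies grows. This limit and the limiting threshold $\frac12\sqrt d\,\epsilon$ are optimal (proposition \ref{prop:spheres}).
\item For closed $M$, the ratio of reach to $\epsilon$ needed to guarantee that the K-resistar is isotopic to $M$ is
\[
\tfrac1\pi\sqrt d\,\bigl(\ln d+\mathcal{O}(1)\bigr)
\]
(theorems \ref{th:K} and \ref{th:lower}). The same holds for piecewise linear interpolation on the Kuhn triangulation. In codimension one, the factor $d^{5/2}$ above thus becomes $\ln d$, and the logarithm cannot be removed.
\item For closed $M$, the ratio needed to guarantee that the c-resistar has the homotopy type of $M$ lies between $d/8-9\sqrt d$ and $d+\sqrt d$ (theorems \ref{th:c} and \ref{th:lower}).
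\end{itemize}

The accuracy bound starts from a known estimate on convex hulls of points of a set of positive reach \cite{ALS}. As in \cite{BW}, the isotopy comes from comparing the gradient of a function with that of its interpolant. The new step is to make this comparison on a Kuhn simplex with the best leading constant. The logarithm has the same origin as in the Rademacher--Menshov inequality and in the norm of the triangular truncation of matrices \cite{KP,ACN}, and our extremal example adapts the discrete Hilbert transform used in that theory. In this example $M$ passes through all the vertices of a $d$-simplex. Such simplices are a familiar obstacle in Delaunay reconstruction \cite{ACDL}.

Section 2 recalls the construction. Section 3 treats the accuracy and section 4 the topology. Section 5 gives the extremal examples, and section 6 discusses the limits of the results.

%=====================================================================
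\section{Resistars in cubes and in Kuhn simplices.}
%=====================================================================

Throughout, $d\ge2$ and $M$ is a non-empty compact subset of $X$. The set $X-M$ is the disjoint union of two relatively open sets $X_-$ and $X_+$, each of which has boundary $M$ in $X$. The oracle $\mathcal{M}$ equals $\pm1$ on $X_\pm$ and $0$ on $M$. The grid has $n_G$ points per axis and step $\epsilon=1/(n_G-1)$, and none of its points lies on $M$.

A Kuhn simplex has vertices $v_0,\dots,v_d$, where $v_0$ is the lowest corner of a grid cube and the differences $v_k-v_{k-1}$ are the vectors $\epsilon e_1,\dots,\epsilon e_d$ in some order. The \emph{cells} are the grid cubes and their faces in the first variant, and the Kuhn simplices and their faces in the second. We use these conventions:
\begin{itemize}
\item $\mathcal{V}(\sigma)$ is the vertex set of a cell $\sigma$. The cell is \emph{positive} or \emph{negative} if all its vertices are, and \emph{mixed} otherwise. The unions of the positive and of the negative cells are $Q_+$ and $Q_-$.
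\item The \emph{carrier} of a point $x$ is the smallest cell containing it, and $F(x)$ is the smallest face of $X$ containing it. We count $X$ among its faces.
\item $\rho_i=\sqrt i\,\epsilon/2$. A cell in an $i$-dimensional face of $X$ lies in a ball of radius $\rho_i$.
\item Two subsets of $X$ are \emph{isotopic} if one is carried to the other by an ambient isotopy of $X$ preserving every face of $X$.
\end{itemize}

\subsection{Definition.}

On each mixed edge, one makes $q\ge0$ dichotomies and takes the midpoint of the last interval as the \emph{boundary point}. This point is interior to the edge. If the edge has length $\ell$, it is within $2^{-q-1}\ell$ of a point of $M$ on the same edge.

Let $z_\sigma$ be the barycentre of the boundary points of $\sigma$ if $\sigma$ is mixed, and the barycentre of its vertices otherwise. It lies in the relative interior of $\sigma$. Indeed, the edges of $\sigma$ not contained in a given facet form a connected graph on $\mathcal{V}(\sigma)$. If $\sigma$ is mixed, one of them is mixed, and its boundary point is outside that facet. Hence the simplices $[z_{\sigma_0},\dots,z_{\sigma_k}]$ given by the chains of cells $\sigma_0\subsetneq\dots\subsetneq\sigma_k$ form a triangulation of $X$, called a derived subdivision.

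\begin{definition}
The resistar $R$ is the union of the simplices of this subdivision whose chains consist of mixed cells.
\end{definition}

Every chain of mixed cells extends to one that starts at a mixed edge and has a cell in each dimension $1,\dots,d$. So $R$ is the surface defined in \cite{Deffuant}.

Let $\varphi$ be affine on each simplex of the subdivision, with $\varphi(z_\sigma)=-1$, $0$ or $+1$ according as $\sigma$ is negative, mixed or positive. No chain contains both a positive and a negative cell. Therefore $R=\varphi^{-1}(0)$, and $\sign\varphi$ is the resistar classification function.

\subsection{First properties.}

\begin{proposition}\label{prop:basic}
\begin{itemize}
\item[(a)] A point $x$ of a cell $\sigma$ with $\varphi(x)\le0$ is a convex combination of negative vertices and boundary points of $\sigma$. The same holds with the signs reversed.
\item[(b)] The set $\{\varphi<0\}$ deformation retracts onto $Q_-$, and $X-(Q_-\cup Q_+)$ deformation retracts onto $R$.
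\item[(c)] If $g$ is affine on each Kuhn simplex and has sign $\mathcal{M}$ at the grid points, then the K-resistar is isotopic to $g^{-1}(0)$.
\end{itemize}
\end{proposition}

\textbf{Proof.}
Associate with $x$ the chain of cells at which its barycentric coordinates in the subdivision are non-zero. In (a), this chain consists of negative or mixed faces of $\sigma$, which gives the claim.

The first set in (b) consists of the points whose chain contains a negative cell. Shrink the coordinates of the mixed cells to zero, renormalising the sum to one. The second set consists of the points whose chain contains a mixed cell. There, shrink the other coordinates instead.

For (c), choose a zero $z'_\sigma$ of $g$ in the relative interior of each mixed cell, and move $z_\sigma$ linearly to $z'_\sigma$. At each time the points define a derived subdivision, so the corresponding simplicial maps form an isotopy preserving all cells. At each vertex of the final subdivision, $g$ has the sign that $\varphi$ had at the original vertex. Hence $R$ is carried to $g^{-1}(0)$. $\square$

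%=====================================================================
\section{Accuracy of the approximation on a coarse grid.}
%=====================================================================

The reach of a compact set $A\subset\RR^d$ is the supremum of the numbers $r$ such that every point at distance less than $r$ from $A$ has a unique nearest point in $A$. The empty set has infinite reach. We use two results of Federer \cite[Theorems 4.8(7) and 4.18]{Federer}:
\begin{itemize}
\item[(F1)] Let $A$ have reach at least $r$, let $0<\dist(x,A)<r$, let $a$ be the point of $A$ nearest to $x$, and put $u=(x-a)/\|x-a\|$. Then $\langle u,y-a\rangle\le\|y-a\|^2/(2r)$ for all $y\in A$. Consequently $\dist(a+tu,A)=t$ for $0\le t\le r$.
\item[(F2)] A compact $C^1$ hypersurface without boundary, with unit normal $n$, has reach at least $r$ if and only if $|\langle n(a),y-a\rangle|\le\|y-a\|^2/(2r)$ for all its points $a$ and $y$.
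\end{itemize}

\begin{theorem}\label{th:accuracy}
For $1\le i\le d$, let $r_i>\rho_i\sqrt{1+4^{-q}}$ be a real number such that $M\cap F$ has reach at least $r_i$ for every $i$-dimensional face $F$ of $X$. Put
\begin{equation}
\Delta_i=r_i-\sqrt{r_i^2-\rho_i^2}+2^{-q}\rho_i,\qquad \Delta=\max_{1\le i\le d}\Delta_i .
\end{equation}
Then, for both variants, the Hausdorff distance satisfies $d_H(M,R)\le\Delta$. Moreover, every point of $X$ at distance more than $\Delta_d$ from $M$ is correctly classified.
\end{theorem}

The condition on $r_i$ amounts to $r_i>\rho_i$ and $\Delta_i<r_i$. It holds for every $q$ when $r_i>\sqrt{i/2}\,\epsilon$. We also have
\[
\Delta_i\le\frac{i\epsilon^2}{4r_i}+2^{-q-1}\sqrt i\,\epsilon ,
\]
so taking $q\ge\log_2(1/\epsilon)$ recovers Theorem 1 of \cite{Deffuant}. We prove two lemmas and then bound the two one-sided distances.

\subsection{Lemmas.}

The first lemma is known (see \cite{ALS}), and we include its short proof.

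\begin{lemma}\label{lem:hull}
Let $A$ have reach at least $r>\rho$. If $x$ is a convex combination of points of $A$ lying in a ball of radius $\rho$, then $\dist(x,A)\le r-\sqrt{r^2-\rho^2}$.
\end{lemma}

\textbf{Proof.}
Write $x=\sum\lambda_jy_j$. The mean minimises the mean squared distance, so $\sum\lambda_j\|y_j-x\|^2\le\rho^2$. In particular $t=\dist(x,A)\le\rho<r$. If $t>0$, averaging (F1) gives
\[
t=\sum\lambda_j\langle u,y_j-a\rangle\le\frac1{2r}\sum\lambda_j\|y_j-a\|^2\le\frac{\rho^2+t^2}{2r}.
\]
This is $(r-t)^2\ge r^2-\rho^2$. $\square$

\begin{lemma}\label{lem:depth}
Under the hypotheses of theorem \ref{th:accuracy}, let $F$ be a face of $X$ of dimension $i\ge1$. If $x\in F$ and $\sign\varphi(x)\ne\mathcal{M}(x)$, then $\dist(x,M\cap F)\le\Delta_i$.
\end{lemma}

\textbf{Proof.}
The case $x\in M$ is trivial. By symmetry, assume $x\in X_+$ and $\varphi(x)\le0$. The carrier $\sigma$ of $x$ lies in $F$. Write $x$ as in proposition \ref{prop:basic}(a), and replace each boundary point by the nearby point of $M$ on its edge. This gives a convex combination $x'=\sum\lambda_jp_j$ with $p_j\in\sigma-X_+$ and $\|x-x'\|\le2^{-q}\rho_i$.

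If $x'\notin X_+$, the segment $[x,x']$ meets $M\cap F$ and we are done. Otherwise each segment $[x',p_j]$ meets $M$ at a point $y_j=x'+t_j(p_j-x')$ with $t_j>0$. Since $\sum(\lambda_j/t_j)(y_j-x')=0$, the point $x'$ is a convex combination of the points $y_j\in M\cap\sigma$. Lemma \ref{lem:hull}, with $A=M\cap F$ and $\rho=\rho_i$, concludes. $\square$

\subsection{From the resistar to $M$.}

Lemma \ref{lem:depth} with $F=X$ gives the last statement of the theorem. Since $\varphi$ vanishes on $R$, it also gives $\dist(x,M)\le\Delta_d$ for every $x\in R$.

\subsection{From $M$ to the resistar.}

Fix $y\in M$, and take $\alpha>0$ with $\Delta_i+\alpha<r_i$ for all $i$. For $x\in X_+$, put $\delta(x)=\dist(x,M\cap F(x))\in(0,\infty]$. Call $x$ \emph{deep} if it is a vertex of $X$ or if $\delta(x)>\Delta_{\dim F(x)}$. By lemma \ref{lem:depth}, $\varphi$ is positive at deep points. We construct a short path to such a point.

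Start from $x_0\in X_+$ with $\|x_0-y\|\le\alpha$. Suppose that $x_k$ is not deep, and let $F=F(x_k)$ have dimension $i$. Move in a straight line from $x_k$, directly away from its nearest point in $M\cap F$. By (F1), the distance to $M\cap F$ grows at unit speed as long as it is at most $r_i$. Stop at the first point $x_{k+1}$ that lies on the relative boundary of $F$ or is at distance $\Delta_i+\alpha$ from $M\cap F$. The segment avoids $M$, so $x_{k+1}\in X_+$. Since $F(x_{k+1})\subset F$,
\begin{equation}\label{eq:path}
\delta(x_k)+\|x_{k+1}-x_k\|=\dist(x_{k+1},M\cap F)\le\min\{\delta(x_{k+1}),\,\Delta+\alpha\}.
\end{equation}

Either $x_{k+1}$ is deep or $F(x_{k+1})$ has dimension less than $i$. The process therefore ends at a deep point $x_+$. By \eqref{eq:path} and induction, the length of the path from $x_0$ to $x_k$ is at most $\min\{\delta(x_k),\Delta+\alpha\}$. Hence $\|x_+-y\|\le\Delta+2\alpha$.

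In the same way there is $x_-\in X$ with $\varphi(x_-)<0$ and $\|x_--y\|\le\Delta+2\alpha$. The function $\varphi$ vanishes somewhere on $[x_-,x_+]$, so $\dist(y,R)\le\Delta+2\alpha$. Letting $\alpha$ tend to $0$ proves theorem \ref{th:accuracy}. $\square$

%=====================================================================
\section{Topology of the approximation.}
%=====================================================================

Let $\Pi_F$ be the orthogonal projection onto the directions parallel to a face $F$, and put
\begin{equation}
\kappa_d=\min\Bigl\{\frac d{\sqrt2},\ \frac{\sqrt d}{\pi}(\ln d+7)\Bigr\}.
\end{equation}
Note that $\kappa_d\ge\sqrt d$. Both theorems below hold for every $q\ge0$.

\begin{theorem}\label{th:K}
The K-resistar is isotopic to $M$ in each of the following cases:
\begin{itemize}
\item[(a)] $M$ is closed and has reach $r>\kappa_d\epsilon$.
\item[(b)] $\mathcal{M}=\sign f$, where $f$ has an $L$-Lipschitz gradient on $X$, and $\|\Pi_F\nabla f(y)\|>\kappa_dL\epsilon$ for every face $F$ of $X$ and every $y\in M\cap F$.
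\end{itemize}
\end{theorem}

\begin{theorem}\label{th:c}
If $M$ is closed and has reach $r>(d+\sqrt d)\epsilon$, then the c-resistar is homotopy equivalent to $M$.
\end{theorem}

Since $\kappa_d\le d/\sqrt2$, case (a) asks in every dimension for at most half the reach required in \cite{Deffuant}. The proofs use three lemmas, of which the second is the main estimate.

\subsection{Lemmas.}

When $M$ is closed, we extend $\mathcal{M}$ outside $X$ by its constant value on $\partial X$. Part (a) of the next lemma is an explicit form, for our data, of the kind of extension studied by Wells \cite{Wells}.

\begin{lemma}\label{lem:function}
\begin{itemize}
\item[(a)] If $M$ is closed and has reach at least $r$, there is a function $f$ on $\RR^d$ with a $(1/r)$-Lipschitz gradient such that $\sign f=\mathcal{M}$ and $\|\nabla f\|=1$ on $M$.
\item[(b)] If $f$ has an $L$-Lipschitz gradient on $\RR^d$ and a compact zero set on which $\|\nabla f\|\ge m>0$, then this zero set has reach at least $m/L$.
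\end{itemize}
\end{lemma}

\textbf{Proof.}
For (b), any two zeros $a$ and $y$ satisfy $|\langle\nabla f(a),y-a\rangle|\le L\|y-a\|^2/2$, and (F2) applies.

For (a), let $s=\mathcal{M}\cdot\dist(\cdot,M)$, which is 1-Lipschitz, and let $n$ be the unit normal pointing to the positive side. By (F2), $s(a+tn(a))=t$ for $a\in M$ and $|t|\le r$. Put $f=\psi\circ s$, where $\psi$ is the odd non-decreasing function
\[
\psi(t)=t-\frac{t|t|}{2r}\quad(|t|\le r),\qquad \psi(t)=\frac r2\sign t\quad(|t|\ge r).
\]
The radial function $h_c(z)=\psi(r-\|z-c\|)$ is $C^1$. At distance $t\notin\{r,2r\}$ from $c$, its Hessian has eigenvalues $-1/r$ if $t<r$, then $1/r$ and $-(2r-t)/(rt)$ if $r<t<2r$, and $0$ beyond. Its gradient is therefore $(1/r)$-Lipschitz. Since $s$ is 1-Lipschitz, $f\ge h_c$ when $s(c)\ge r$, and $f\le-h_c$ when $s(c)\le-r$.

Fix $x$. If $|s(x)|<r$, write $x=a+s(x)n(a)$ with $a\in M$. Then $h_{a+rn(a)}\le f\le-h_{a-rn(a)}$. If $s(x)\ge r$, then $h_x\le f\le r/2$. If $s(x)\le-r$, then $-r/2\le f\le-h_x$. In each case both bounds equal $f$ at $x$. Hence $f$ is differentiable at $x$, its gradient is $n(x)$ if $x\in M$, and
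\[
|f(z)-f(x)-\langle\nabla f(x),z-x\rangle|\le\frac{\|z-x\|^2}{2r}\qquad\text{for all }z.
\]
Thus both functions $\|\cdot\|^2/(2r)\pm f$ are convex. The mollifications of $f$ then have Hessians of norm at most $1/r$, so $\nabla f$ is $(1/r)$-Lipschitz. $\square$

\begin{lemma}\label{lem:gradient}
Let $f$ have an $L$-Lipschitz gradient on a Kuhn simplex $\sigma$, and let $g$ be the affine function equal to $f$ at the vertices of $\sigma$. Then
\[
\|\nabla g-\nabla f(y)\|\le\kappa_dL\epsilon\qquad\text{for all }y\in\sigma.
\]
\end{lemma}

\textbf{Proof.}
After translating, scaling and permuting the coordinates, we may assume $\epsilon=L=1$ and $v_k=e_1+\dots+e_k$. Superscripts denote coordinates.

Let $\gamma:[0,d]\to\sigma$ be the unit speed polygonal path through $v_0,\dots,v_d$. The coordinates of $\gamma(s)-\gamma(t)$ have absolute values at most 1, and these sum to $|s-t|$. So $\Gamma=\nabla f\circ\gamma$ satisfies
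\begin{equation}\label{eq:holder}
\|\Gamma(s)-\Gamma(t)\|^2\le\|\gamma(s)-\gamma(t)\|^2\le|s-t|,\qquad \partial_kg=\int_{k-1}^k\Gamma^k(s)\,ds .
\end{equation}
The function $y\mapsto\int_0^d\|\gamma(s)-y\|^2ds$ is convex, and at the vertex $v_j$ it is at most $\int_0^d|s-j|\,ds\le d^2/2$. Hence $\int_0^d\|\Gamma(s)-\nabla f(y)\|^2ds\le d^2/2$ for $y\in\sigma$. With $\bar\Gamma=\frac1d\int_0^d\Gamma$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:easy}
\|\nabla g-\nabla f(y)\|\le\frac d{\sqrt2},\qquad\|\bar\Gamma-\nabla f(y)\|\le\sqrt{\frac d2}.
\end{equation}
This proves the first bound in $\kappa_d$. For the second, it remains to estimate $\nabla g-\bar\Gamma$.

\emph{Reduction to a periodic sequence.} Put $J=\Gamma(d)-\Gamma(0)$, so that $\|J\|\le\sqrt d$. Extend $\Gamma$ continuously to $\RR$ by $\Gamma(s+d)=\Gamma(s)+J$. The function
\[
A(s)=\Gamma(s)-\bar\Gamma-\Bigl(\frac sd-\frac12\Bigr)J
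\]
has period $d$ and mean zero. Define vectors $a_k=\int_{k-1}^kA(s)\,ds$, indexed by $\ZZ/d\ZZ$. By \eqref{eq:holder}, $\partial_kg-\bar\Gamma^k$ differs from $a_k^k$ by at most $|J^k|/2$. Therefore
\begin{equation}\label{eq:diag}
\|\nabla g-\bar\Gamma\|\le\Bigl(\sum_{k=1}^d(a_k^k)^2\Bigr)^{1/2}+\frac{\sqrt d}2 .
\end{equation}

Let $1\le h\le d-1$ be an integer. For $0\le s\le d-h$, we have $\|\Gamma(s+h)-\Gamma(s)\|^2\le h$. For $d-h\le s\le d$, splitting the increment at $d$ gives the bound $2h$. The function $A(s+h)-A(s)$ is this increment minus its mean over a period. Hence
\begin{equation}\label{eq:energy}
E_h:=\sum_{k=1}^d\|a_{k+h}-a_k\|^2\le\int_0^d\|A(s+h)-A(s)\|^2ds\le dh+h^2 .
\end{equation}
By periodicity, $E_h=E_{d-h}$.

\emph{A scalar inequality.} Let $(\alpha_k)$ be a real sequence on $\ZZ/d\ZZ$ with sum zero, and let $(\hat\alpha_j)$ be its unitary Fourier transform. Parseval's identity gives
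\[
\sum_k(\alpha_{k+h}-\alpha_k)^2=4\sum_{j=1}^{d-1}\sin^2\frac{\pi jh}d\,|\hat\alpha_j|^2 .
\]
Applied to the indicator of $j$ consecutive residues, it also gives
\[
\sum_{h=1}^{d-1}\frac{\sin^2(\pi jh/d)}{\sin^2(\pi h/d)}=j(d-j).
\]
Finally, $\sum_{j=1}^{d-1}\frac1{j(d-j)}\le\frac2d(\ln d+1)$. Fourier inversion and the Cauchy--Schwarz inequality then yield
\begin{equation}\label{eq:scalar}
\max_k\alpha_k^2\le\frac{2(\ln d+1)}{d^2}\sum_{j=1}^{d-1}j(d-j)|\hat\alpha_j|^2
=\frac{\ln d+1}{2d^2}\sum_{h=1}^{d-1}\frac{\sum_k(\alpha_{k+h}-\alpha_k)^2}{\sin^2(\pi h/d)} .
\end{equation}

\emph{Summing over the coordinates.} On $(0,\pi/2]$ we have $1/\sin^2t\le1/t^2+1$. With \eqref{eq:energy}, this gives
\begin{align*}
\sum_{h=1}^{d-1}\frac{E_h}{\sin^2(\pi h/d)}
&\le2\sum_{1\le h\le d/2}(dh+h^2)\Bigl(\frac{d^2}{\pi^2h^2}+1\Bigr)\\
&\le\frac{2d^3}{\pi^2}\Bigl(1+\ln\frac d2+\frac12+\frac{3\pi^2}8\Bigr)\le\frac{2d^3}{\pi^2}(\ln d+5).
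\end{align*}
Apply \eqref{eq:scalar} to each coordinate of the sequence $(a_k)$ and add the results:
\[
\sum_{l=1}^d(a_l^l)^2\le\sum_{l=1}^d\max_k(a_k^l)^2\le\frac d{\pi^2}(\ln d+1)(\ln d+5)\le\frac d{\pi^2}(\ln d+3)^2 .
\]
Together with \eqref{eq:easy} and \eqref{eq:diag}, this proves the lemma, because $3+\pi/2+\pi/\sqrt2<7$. $\square$

\begin{lemma}\label{lem:isotopy}
Let $f$ and $g$ be continuous on $X$ and $C^1$ on each $d$-dimensional cell, and let $Z=\{x\in X: f(x)g(x)\le0\}$. Suppose that for every $x\in Z$ there is a vector $u_x$ parallel to $F(x)$ such that
\[
\langle u_x,\nabla(f|_\sigma)(x)\rangle>0\quad\text{and}\quad\langle u_x,\nabla(g|_\sigma)(x)\rangle>0
\]
for all $d$-dimensional cells $\sigma$ containing $x$. Then $f^{-1}(0)$ and $g^{-1}(0)$ are isotopic.
\end{lemma}

\textbf{Proof.}
Around each $x\in Z$, take an open ball $O_x$ that meets only those cells and those facet hyperplanes of $X$ which contain $x$. Take it small enough for the inequalities to hold in $O_x\cap X$ with a positive margin. Finitely many of these balls cover $Z$. Choose smooth functions $\theta_x\ge0$, compactly supported in them, whose sum is 1 on an open neighbourhood $O$ of $Z$. The field $V=\sum\theta_xu_x$ is tangent to all the facet hyperplanes, so its flow $\Phi_t$ preserves every face of $X$. In $O\cap X$, both $f$ and $g$ increase along the flow at a rate bounded below by a positive constant.

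As $\eta$ decreases to $0$, the compact sets
\[
N=\{x\in X:\ \min(f,g)\le\eta,\ \max(f,g)\ge-\eta\}
\]
decrease to $Z$. Fix $\eta>0$ with $N\subset O$. The disjoint subsets $B_-=\{\max(f,g)=-\eta\}$ and $B_+=\{\min(f,g)=\eta\}$ of $N$ contain the boundary of $N$ in $X$. By the bound on the rates, $N$ is the disjoint union of arcs of trajectories running from $B_-$ to $B_+$. The duration $T(b)$ of the arc starting at $b$ is continuous in $b$, because $\min(f,g)$ crosses the level $\eta$ strictly. So $(b,t)\mapsto\Phi_{tT(b)}(b)$ is a continuous bijection from the compact set $B_-\times[0,1]$ onto $N$, hence a homeomorphism.

Each of $f$ and $g$ vanishes exactly once on each arc. Their zero sets are thus the graphs of functions $t_f,t_g:B_-\to(0,1)$, which are continuous because the graphs are compact. At time $\lambda\in[0,1]$, apply on the arc of $b$ the piecewise affine homeomorphism of $[0,1]$ with the single breakpoint $t_f(b)$ that fixes $0$ and $1$ and sends $t_f(b)$ to $(1-\lambda)t_f(b)+\lambda t_g(b)$. Extending by the identity outside $N$ gives the isotopy. $\square$

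\subsection{Isotopy of K-resistars.}

By lemma \ref{lem:function}(a), case (a) of theorem \ref{th:K} follows from case (b), since a closed $M$ meets no proper face of $X$. In case (b), let $g$ be the piecewise affine interpolant of $f$ on the Kuhn triangulation. We check the hypothesis of lemma \ref{lem:isotopy}.

Let $f(x)g(x)\le0$, and let $\tau\subset F(x)$ be the carrier of $x$. The function $f$ has a zero $y$ in $\tau$, for otherwise $f$ and $g$ would have the same strict sign on $\tau$. Put $u=\Pi_{F(x)}\nabla f(y)$. Then $\langle u,\nabla f(y)\rangle=\|u\|^2$ and $\|u\|>\kappa_dL\epsilon$. Every Kuhn simplex $\sigma$ containing $x$ contains $y$. By lemma \ref{lem:gradient} and the bound $\|x-y\|\le\sqrt d\,\epsilon$,
\begin{align*}
\langle u,\nabla(g|_\sigma)\rangle&\ge\|u\|\,(\|u\|-\kappa_dL\epsilon)>0,\\
\langle u,\nabla f(x)\rangle&\ge\|u\|\,(\|u\|-\sqrt d\,L\epsilon)>0 .
\end{align*}
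So $M$ is isotopic to $g^{-1}(0)$, which is isotopic to the K-resistar by proposition \ref{prop:basic}(c). This proves theorem \ref{th:K}. $\square$

\subsection{Homotopy type of c-resistars.}

We use monotonicity along a coordinate axis, an idea also found in \cite{PV}. Take $f$ from lemma \ref{lem:function}(a). Add one layer of cubes around $X$. The new cells are not mixed, so $R$ is unchanged. The union $Y$ of the cubes meeting $M$ now lies in the interior of the enlarged cube, which we still call $X$. Let $g$ be the interpolant of $f$ that is multilinear on each cube. The set $Y$ contains the mixed cells and the set $\{fg\le0\}$.

For $x\in Y$ we have $\|\nabla f(x)\|\ge1-\sqrt d\,\epsilon/r$. Hence some $u_x\in\{\pm e_1,\dots,\pm e_d\}$ satisfies
\[
\langle u_x,\nabla f(x)\rangle\ge\frac1{\sqrt d}-\frac\epsilon r>\frac{\sqrt d\,\epsilon}r .
\]
It follows that $\langle u_x,\nabla f\rangle>0$ throughout every cube containing $x$. The same holds for $g$, whose derivative along $u_x$ is a convex combination of difference quotients of $f$ along parallel edges. By lemma \ref{lem:isotopy}, $g^{-1}(0)$ is homeomorphic to $M$.

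Build $V$ and $\Phi_t$ as in that lemma, with balls covering all of $Y$. We claim that $Q_+$ is invariant under the forward flow. Let $z\in Q_+$ have carrier $\tau$. Near $z$, the field $V$ is a non-negative combination of vectors $u_x$ with $z\in O_x$. Along each of them, $f$ increases on every cube containing $z$. For small $t>0$, the carrier of $\Phi_t(z)$ is therefore the Minkowski sum of $\tau$ and of some of the segments $[0,\epsilon u_x]$. Each of its vertices is reached from a vertex of $\tau$ along edges on which $f$ increases, so this carrier is positive. Since $Q_+$ is compact, the claim follows. Likewise, $Q_-$ is invariant under the backward flow.

Let $W=X-(Q_-\cup Q_+)$. We have $\pm g>0$ on $Q_\pm$, so $g^{-1}(0)\subset W\subset Y$. A forward trajectory starting in $W\cap\{g<0\}$ never enters $Q_-$, and it cannot enter $Q_+$ while $g\le0$. It thus stays in $W$, where $g$ increases at a rate bounded below, until it reaches $g^{-1}(0)$. The same holds backwards from $W\cap\{g>0\}$. The crossing is strict, so the hitting time is continuous, and the flow deformation retracts $W$ onto $g^{-1}(0)$. By proposition \ref{prop:basic}(b), $W$ also deformation retracts onto $R$. This proves theorem \ref{th:c}. $\square$

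%=====================================================================
\section{Extremal examples.}
%=====================================================================

In all the examples, the negative side is the inside of $M$.

\subsection{Round spheres and the accuracy bound.}

For closed $M$ of reach $r$, one may take $r_i=r$ for all $i$ in theorem \ref{th:accuracy}, and then $\Delta=\Delta_d$.

\begin{proposition}\label{prop:spheres}
Assume $\rho_d<1/6$. The following hold for both variants.
\begin{itemize}
\item[(a)] If $0<r<\rho_d$, some sphere of radius $r$ in the interior of $X$ has an empty resistar.
\item[(b)] If $\rho_d\sqrt{1+4^{-q}}<r\le1/6$, the supremum of $d_H(M,R)$ over the spheres of radius $r$ in the interior of $X$ is at least $r-\sqrt{r^2-\rho_d^2}-2^{-q}\rho_d$.
\end{itemize}
\end{proposition}

\textbf{Proof.}
Let $C$ be a grid cube containing the centre of $X$, and let $c$ be the centre of $C$. For (a), the sphere centred at $c$ encloses no grid point.

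For (b), put $n=(e_1-e_2)/\sqrt2$ and $h=\sqrt{r^2-\rho_d^2}$. Centre the sphere at $o=c+(h+t)n$, where $t>0$ is small and chosen so that the sphere avoids the grid. Then $c$ is inside the sphere, at distance $r-h-t$ from it. A vertex $v$ of $C$ is negative exactly when $\langle v-c,n\rangle>0$. Let $S$ be the set of vertices with $\langle v-c,n\rangle=0$. Its barycentre is $c$, and its points lie on the sphere obtained for $t=0$.

In the Kuhn variant, the main diagonal of $C$ has both ends in $S$, so $\varphi(c)>0$. By theorem \ref{th:accuracy}, $\varphi(o)<0$. Hence $R$ meets $[c,o]$, at distance at least $r-h-t$ from $M$.

In the cube variant, each mixed edge of $C$ has one end in $S$, and each point of $S$ belongs to exactly one such edge. The sphere crosses this edge once, at a point that tends to the end in $S$ as $t\to0$. So the point $z_C\in R$ satisfies $\|z_C-c\|\le2^{-q}\rho_d+o(1)$. Letting $t\to0$ concludes in both cases. $\square$

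\subsection{Topological spheres with a wrong resistar.}

\begin{theorem}\label{th:lower}
In each case below, for all $n_G$ large enough in terms of $d$, there is a closed hypersurface $M$ that avoids the grid points, is homeomorphic to $S^{d-1}$, and has the stated properties for every $q$.
\begin{itemize}
\item[(a)] If $\ln d>28$: $M$ has reach at least $\frac1\pi\sqrt d\,(\ln d-28)\epsilon$, and its K-resistar is not homotopy equivalent to $M$.
\item[(b)] If $\sqrt d>72$: $M$ has reach at least $(d/8-9\sqrt d)\epsilon$, and its c-resistar is not homotopy equivalent to $M$.
\end{itemize}
\end{theorem}

We work with the grid $\ZZ^d$. A bounded example can then be translated by a lattice vector and scaled by $\epsilon$ to fit inside $X$. The next lemma applies to either family of cells. It shows that a quadric through all the vertices of a suitable cell forces a topological error.

\begin{lemma}\label{lem:defect}
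Let $H$ be a symmetric matrix of operator norm at most 1, let $b\in\RR^d$ satisfy $\|b\|>8\sqrt d$, and put
\[
p(x)=\langle b,x\rangle+\frac12\langle Hx,x\rangle+\frac{\|x\|^2}{2d}.
\]
Suppose that $p$ vanishes at the vertices of a cell $\tau\subset[0,1]^d$, and that every cell strictly containing $\tau$ has a vertex $v$ with $\|v\|\le\sqrt d$ and $p(v)>0$. Then there is a $C^1$ hypersurface avoiding $\ZZ^d$, homeomorphic to $S^{d-1}$ and of reach at least $\frac d{d+1}(\|b\|-8\sqrt d)$, whose resistar is not homotopy equivalent to $S^{d-1}$ for any $q$.
\end{lemma}

\textbf{Proof.}
\emph{Closing the quadric.} Write $H=H_+-H_-$ with $0\le H_\pm\le I$. Let $\omega(t)=t^2/2$ for $0\le t\le\sqrt d$, and $\omega(t)=\sqrt d\,t-d/2$ beyond. Put
\[
w(x)=\omega(\|H_+^{1/2}x\|)-\omega(\|H_-^{1/2}x\|),\qquad f_0(x)=\langle b,x\rangle+w(x)+\frac{\|x\|^2}{2d}.
\]
Each of the two functions $\omega(\|H_\pm^{1/2}x\|)$ is convex and has a 1-Lipschitz gradient of norm at most $\sqrt d$. Their Hessians lie between $0$ and $I$ almost everywhere. So $\nabla w$ is 1-Lipschitz, $\|\nabla w\|\le2\sqrt d$, and $\nabla f_0$ is $(1+1/d)$-Lipschitz. Moreover $f_0=p$ on the ball $\|x\|\le\sqrt d$.

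With $\xi=b+x/d$, we have
\[
f_0(x)=\frac d2\bigl(\|\xi\|^2-\|b\|^2\bigr)+w(x),\qquad|w(x)|\le2\sqrt d\,\|x\|\le2d\sqrt d\,(\|\xi\|+\|b\|).
\]
Consider the spherical shell $\bigl|\|\xi\|-\|b\|\bigr|\le5\sqrt d$, centred at $x=-db$. Off this shell, $f_0$ is bounded away from zero and has the sign of $\|\xi\|-\|b\|$. In the shell, its radial derivative is
\[
\Bigl\langle\xi+\nabla w,\frac\xi{\|\xi\|}\Bigr\rangle\ge\|b\|-7\sqrt d .
\]
Let $f-f_0$ be smooth and small enough in the $C^2$ norm. Then the zero set of $f$ lies in the shell and meets each ray from its centre exactly once, so it is homeomorphic to $S^{d-1}$. By lemma \ref{lem:function}(b), it has the required reach.

\emph{Choosing the signs.} Let $\Lambda$ be the finite set of lattice points where $f_0<0$. Only finitely many lattice points are zeros of $f_0$. Given $A\subset\mathcal{V}(\tau)$, add to $f_0$ a small smooth bump at each of these zeros, supported away from the other lattice points. Take the bump negative at the points of $A$ and positive at the other zeros. The resulting function $f_A$ has no zero in $\ZZ^d$, and its negative lattice points form the set $\Lambda\cup A$. The union $Q_-$ of its negative cells has Euler characteristic
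\[
\chi_A=\sum_{\sigma:\ \mathcal{V}(\sigma)\subset\Lambda\cup A}(-1)^{\dim\sigma}.
\]
In the sum $\sum_A(-1)^{|A|}\chi_A$, the contributions of a cell $\sigma$ cancel in pairs if some vertex of $\tau$ is not in $\sigma$. The cells strictly containing $\tau$ never contribute, by hypothesis. Only $\sigma=\tau$ with $A=\mathcal{V}(\tau)$ remains, so the sum is $\pm1$. It would be zero if all the $\chi_A$ were equal. We can therefore fix $A$ with $\chi_A\ne1$.

\emph{Conclusion.} Suppose that the resistar $R$ of $f_A^{-1}(0)$ is homotopy equivalent to $S^{d-1}$. By Alexander duality, the complement of the polyhedron $R$ in $S^d=\RR^d\cup\{\infty\}$ has two components, both acyclic. The set $\{\varphi<0\}$ is non-empty and bounded, and it is open and closed in this complement. It is thus one of the components. By proposition \ref{prop:basic}(b), $Q_-$ is acyclic, which contradicts $\chi_A\ne1$. $\square$

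\medskip
\textbf{Proof of theorem \ref{th:lower}(a).}
Let $\tau$ be the Kuhn simplex with vertices $v_k=e_1+\dots+e_k$, $0\le k\le d$. No cell strictly contains it. Define
\[
H_{kl}=\frac{2(-1)^k}{\pi(k-l)}\quad\text{if $k-l$ is odd},\qquad H_{kl}=0\quad\text{otherwise}.
\]
This matrix is symmetric. Up to the signs of its rows, it is a finite section of the convolution operator on $\ell^2(\ZZ)$ whose symbol is $\sum_{m\text{ odd}}\frac2{\pi m}e^{\mathrm{i}mt}=\mathrm{i}\sign t$ for $|t|<\pi$. Hence its norm is at most 1.

Put $b_k=-\sum_{l<k}H_{kl}-\frac1{2d}$. Then $p(v_k)=p(v_{k-1})$ for $1\le k\le d$, so $p$ vanishes on $\mathcal{V}(\tau)$. Moreover,
\[
\Bigl|\sum_{l<k}H_{kl}\Bigr|=\frac2\pi\sum_{\substack{1\le m<k\\ m\text{ odd}}}\frac1m\ge\frac1\pi\sum_{1\le m<k}\frac1m\ge\frac{\ln k}\pi .
\]
Since $\ln d!\ge d(\ln d-1)$, we obtain
\[
\|b\|\ge\frac1{\sqrt d}\sum_k|b_k|\ge\frac{\sqrt d}\pi\Bigl(\ln d-1-\frac\pi{2d}\Bigr)>8\sqrt d .
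\]
Lemma \ref{lem:defect} gives a reach of at least
\[
\frac{\sqrt d}\pi\Bigl(\ln d-1-8\pi-\frac\pi{2d}-\frac{\ln d}{d+1}\Bigr)\ge\frac{\sqrt d}\pi(\ln d-28).\qquad\square
\]

\textbf{Proof of theorem \ref{th:lower}(b).}
Let $k$ be the power of two with $d/4<k\le d/2$, and let $U$ be the Sylvester--Hadamard matrix of order $k$ divided by $\sqrt k$. It is orthogonal, its entries are $\pm1/\sqrt k$, and each row has at least $k/2$ positive entries. Define the symmetric matrix $H$, of norm 1, by
\[
\tfrac12\langle Hx,x\rangle=\sum_{j,l=1}^kU_{jl}\,x_{k+j}\,x_l .
\]
Put $b_m=-1/(2d)$ for $m\le k$, $b_m=-\sqrt k/2$ for $k<m\le2k$, and $b_m=0$ for $m>2k$. Then $\|b\|\ge k/2>d/8>8\sqrt d$, and $p$ vanishes at the vertices of $\tau=[0,1]^k\times\{0\}^{d-k}$.

A cubical cell strictly containing $\tau$ contains $\tau+e_m$ or $\tau-e_m$ for some $m>k$. If $m>2k$, take $v=0$. If $m=k+j\le2k$, take for $v\in\mathcal{V}(\tau)$ the indicator of $k/2$ positive entries of row $j$, so that $\sum_lU_{jl}v_l=\sqrt k/2$. In both cases $p(v\pm e_m)=1/(2d)>0$ and $\|v\pm e_m\|\le\sqrt d$. Lemma \ref{lem:defect} gives a reach of at least $\frac d{d+1}(d/8-8\sqrt d)\ge d/8-9\sqrt d$. $\square$

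%=====================================================================
\section{Discussion and conclusion.}
%=====================================================================

For closed hypersurfaces, the single condition $r>\sqrt2\,d\epsilon$ of \cite{Deffuant} gives way to three different thresholds on $r/\epsilon$. With exact boundary points, accuracy begins at $\sqrt d/2$ for both variants. Topological correctness of K-resistars begins at $\frac1\pi\sqrt d\,(\ln d+\mathcal{O}(1))$, whether one asks for an isotopy or only for the homotopy type. For c-resistars, the homotopy type requires a ratio of order $d$. So although K-resistars need more boundary points per cube, in high dimension they guarantee the topology on much coarser grids.

By proposition \ref{prop:basic}(c), the topology of the K-resistar depends only on the signs at the grid points. Theorems \ref{th:K} and \ref{th:lower}(a) therefore also hold for the piecewise linear approximations of \cite{AS,BW,BKW} on the Kuhn triangulation, in codimension one. They show in particular that placing the boundary points more precisely cannot remove the logarithm.

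The results have two limits. First, the lower bounds of theorem \ref{th:lower} are informative only for very large $d$. We have not determined the topological thresholds in small dimensions, nor the leading constant for c-resistars. Second, when $M$ meets $\partial X$, theorem \ref{th:accuracy} needs only the reaches of the sections $M\cap F$, whereas theorem \ref{th:K}(b) assumes quantitative transversality to the faces. We do not know whether bounds on these reaches alone imply the isotopy.

\end{document}
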